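\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{mechanism}{Mechanism}[section]

\title{Dominant Strategies for Limited Liars in Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $m$ facility locations in a metric space must be chosen to minimize the total distance to $n$ clients. At most $k$ clients are strategic, and the rest are always truthful. The mechanism knows $k$, but not who the strategic clients are. We ask what it costs to give these clients a dominant strategy, when a report may carry an unverified flag saying ``I am strategic.''

For $k\ge2$, we prove that the best approximation ratio of a randomized mechanism over general metric spaces is $1+\Theta(\min\{1,\frac{k\log m}{n}\})$. In comparison, fully strategyproof mechanisms cannot guarantee any constant below 3. Both randomization and the bound $k$ are needed. With only two liars, deterministic mechanisms can be forced to a ratio of $2n-1$ (using $4n$ facility locations), which is no better than dictatorship. A mechanism that offers dominant strategies to any number of liars can be forced to a ratio of $3-\frac2n$ on instances with at most one.
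\end{abstract}

\noindent\textbf{Keywords:} Facility Location, Dominant Strategies, Limited Liars, Randomized Mechanisms

\section{Introduction}

In strategic facility location, clients report their positions in a metric space, and a mechanism selects one facility from a finite list. Each client wants the facility nearby, while the designer wants a small total distance. If every client may lie, strategyproofness is expensive in general metric spaces. Deterministic mechanisms lose a factor linear in the number of clients \cite{SV,DFMN}, and randomized mechanisms lose a factor approaching 3 \cite{FFG}.

Gruszecki and Anshelevich \cite{GA} recently proposed a model in which only $k$ of the $n$ clients are strategic. They study the mechanism $GM^*$, which minimizes the total distance to the reported locations, and show that for $k<n/2$ its Nash equilibria are within a factor $\frac{n+2k}{n-2k}$ of optimal. In exchange, they give up dominant strategies. To find her best report under $GM^*$, a client may need to know where the others are, which of them are lying, and how.

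We ask whether this exchange is necessary. Strategyproofness requires the dominant strategy of a liar to be the very message that a truthful client would send. When there are two kinds of clients, a dominant strategy need not have this form. A mechanism can invite the liars to identify themselves, and reward those who do with slightly more influence. The reward must be worth more than any lie, it must be available to $k$ clients with conflicting preferences at once, and it must not spoil the outcome. How close to optimal can such a mechanism be?

\subsection{Our Contributions}

We let each client attach a flag to her report. Truthful clients never use it. A strategic client \emph{confesses} if she flags her true location. We call a mechanism \emph{$k$-dominant} if confessing is a dominant strategy whenever there are at most $k$ liars. Nothing is verified and no money is used. By the revelation principle, richer messages would add no power.

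Our main result determines the best ratio, up to a constant factor in its distance from 1. For $m\ge2$ facility locations and $2\le k\le n$, the optimal ratio of a randomized $k$-dominant mechanism, in the worst case over metric spaces, is
\[
1+\Theta\!\left(\min\left\{1,\ \frac{k\log m}{n}\right\}\right).
\]
Thus dominant strategies are compatible with a ratio of $1+o(1)$ exactly when $k\log m=o(n)$.

For the upper bound, let $R=22k\ln(17m)$. When $R<n$, our mechanism is within a factor $\frac{n+R}{n-R}$ of optimal for \emph{every} outcome of its coins and \emph{every} behavior of the liars. Confessing is optimal in the sense of stochastic dominance, and so for any attitude to risk. The lower bound holds even if incentives and approximation are only required in expectation. It shows that the factor $\log m$, which is absent from the equilibrium bounds of \cite{GA}, is the true cost of dominant strategies. We have not optimized the constants.

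We also show that two features of our mechanism are needed. First, it must be given a bound on the number of liars. There is a space with three facility locations in which every $n$-dominant mechanism has ratio at least $3-\frac2n$ on instances with at most one liar. This is the ratio of random dictatorship. Second, it must be randomized. There is a space with $4n$ facility locations in which every deterministic $2$-dominant mechanism has ratio at least $2n-1$, the ratio of dictatorship. For deterministic mechanisms, then, two unidentified liars are as harmful as $n$. Neither obstacle arises on a line.

\subsection{Related Work}

The closest work is \cite{GA}, from which we take the model. It studies Nash and strong equilibria, and does not consider dominant strategies for the liars alone. Approximate mechanism design for facility location was initiated in \cite{PT}; see \cite{survey} for a survey. With given facility locations in a general metric space, random dictatorship has ratio $3-\frac2n$ \cite{AP}, and the lower bounds of \cite{FFG} for mechanisms that are strategyproof in expectation tend to 3 as the dimension grows. Better constants are known when the facility can be placed anywhere in Euclidean space \cite{GJ,Barak}. The dictatorship theorems for cycles \cite{SV,DFMN} assume that all clients are strategic.

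Populations that mix sincere and strategic agents have been studied in school choice \cite{PS} and in monopoly pricing \cite{SD}. The idea of screening agents by their ability to misreport appears in the work of Severinov and Deneckere \cite{SD}, and restrictions on which types can imitate which go back to \cite{GL}. Berker et al.\ \cite{BCHLO} ask how many extra truthful votes compensate a voter for giving up manipulation. Their reward is similar in spirit to ours, but they study deterministic ordinal rules and do not bound social cost.

Our mechanism combines a truncated form of the exponential mechanism \cite{MT} with votes between two alternatives, as in Gibbard's duple schemes \cite{G77}. The exponential mechanism alone is only approximately truthful. It has been made exactly truthful by restricting how agents may react to the outcome \cite{NST}, by payments \cite{HK}, and by verifying some reports \cite{FTZ}. None of these tools is available here. Smooth selection rules with worst-case guarantees are studied in \cite{EMMZ}, which also proves a logarithmic lower bound for rules that see only a vector of scores. Our mechanisms see all the reports, so we adapt the lower bound of Steinke and Ullman \cite{SU} for private selection. To reduce to it, we differentiate the incentive constraints. This approach is related to that of Barber\`a, Bogomolnaia and van der Stel \cite{BBS} for smooth cardinal voting rules, but we do not assume smoothness.

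\section{Preliminaries and Notation}

Let $(X,d)$ be a metric space and let $\F\subseteq X$ be a set of $m\ge2$ facility locations. There are $n\ge2$ clients with true locations $x_1,\dots,x_n\in X$. The social cost of $A\in\F$ is $SC(A)=\sum_i d(x_i,A)$, and $OPT=\min_A SC(A)$. For a multiset $U$ of locations, let $cost_A(U)=\sum_{x\in U}d(x,A)$. The mechanism $GM^*$ of \cite{GA} minimizes this quantity for the reported locations. It breaks ties by a fixed order, which on a line is left to right.

A \emph{message} is a location in $X$, either flagged or unflagged. A truthful client sends her true location, unflagged. At most $k$ clients are \emph{liars}, who may send any message. A mechanism knows $X$, $\F$, $n$ and $k$. It maps each profile with at most $k$ flags to an element of $\Delta(\F)$, the set of lotteries over $\F$. We assume that this map is Borel measurable.

\begin{definition}
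A mechanism is \emph{$k$-dominant} if, for every client $i$, every true location $x_i$, and all messages of the other clients containing at most $k-1$ flags, confessing minimizes the expected distance from $x_i$ to the outcome. It is \emph{stochastically $k$-dominant} if, for every $r$, confessing also maximizes the probability that this distance is at most $r$.
\end{definition}

\begin{definition}
The \emph{ratio} of a $k$-dominant mechanism is the least $\alpha$ such that its expected social cost is at most $\alpha\cdot OPT$ on every instance with at most $k$ liars, all of whom confess.
\end{definition}

We stress that $k$ is an upper bound, so the guarantee must also hold when there are fewer liars. As in \cite{GA}, there are no incentive constraints for truthful clients. They might gain by flagging, just as they might gain by misreporting, but they do neither.

One flag is without loss of generality. Take any game in which a truthful client $i$ at $x$ sends a prescribed message $h_i(x)$, and a liar at $x$ has a dominant message $h_i^*(x)$. Translating unflagged reports by $h_i$ and flagged reports by $h_i^*$ gives a $k$-dominant mechanism with the same outcomes.

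Our lower bounds use the standard Kuratowski embedding. Given a metric on $\F$, let $X(\F)$ be $\R^\F$ with the $\ell_\infty$ distance, where $A\in\F$ is identified with the vector $(d(A,B))_{B\in\F}$. Suppose that $x\in\R^\F$ satisfies
\begin{equation}\label{eq:embed}
|x_A-x_B|\le d(A,B)\le x_A+x_B\qquad\text{for all }A,B\in\F.
\end{equation}
Then $d(x,A)=x_A$ for every $A$, since $|x_B-d(A,B)|\le x_A$ with equality at $B=A$. We may therefore place a client by listing her distances to the facilities.

\section{Randomized Mechanisms}

We first need a measure of the quality of a facility that does not depend on the scale of the metric. Define the \emph{deficit} of $A$ with respect to a multiset $U$ as
\[
s_U(A)=\max\left\{0,\ \max_{B\ne A}\frac{cost_A(U)-cost_B(U)}{d(A,B)}\right\}.
\]
This is the (fractional) number of extra reports at $A$ needed to make $A$ a minimizer.

\begin{lemma}\label{lem:deficit}
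Some facility has deficit 0, and adding one location to $U$ changes each deficit by at most 1. Moreover, let $U$ be the multiset of unflagged reports when at most $k$ liars send arbitrary messages. If $s_U(A)+2k\le R<n$, then $SC(A)\le\frac{n+R}{n-R}\,OPT$.
\end{lemma}

\begin{proof}
A minimizer of $cost_A(U)$ has deficit 0. Adding or removing one location changes $cost_A-cost_B$ by at most $d(A,B)$, which gives the second claim. Now let $O$ be optimal. The true locations are obtained from $U$ by at most $k$ removals and $k$ additions. Hence
\[
SC(A)-SC(O)\le (s_U(A)+2k)\,d(A,O)\le\frac Rn\bigl(SC(A)+SC(O)\bigr),
\]
where the last step, as in \cite{GA}, averages $d(A,O)\le d(x_i,A)+d(x_i,O)$ over all clients. Rearranging finishes the proof.
\end{proof}

Our mechanism uses the unflagged reports to draw an incumbent of small deficit. The flagged clients then influence the probability that a challenger replaces it. Fix
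\[
\rho=1+\frac1{10k},\qquad \theta=\frac1{12m}.
\]

\begin{mechanism}\label{mech}
Let $U$ be the multiset of unflagged reports.
\begin{enumerate}
\item Set $w(A)=\lambda\rho^{-s_U(A)/2}$ and $\nu(A)=\max\{w(A)-\theta,0\}$, where $\lambda>0$ is chosen so that $\sum_A\nu(A)=1$.
\item For $A\neq B$, let $v(A,B)\in[0,2k]$ equal $k$, plus the number of flagged reports strictly closer to $A$ than to $B$, minus the number strictly closer to $B$ than to $A$.
\item Call the ordered pair $(A,B)$ \emph{allowed} if $\rho^{v(A,B)}w(A)\ge\theta$ and $\rho^{v(A,B)}w(B)\ge3\theta$. Set $f(A,B)=\frac{v(A,B)}{4k}\,w(A)w(B)$ if the pair is allowed, and $f(A,B)=0$ otherwise.
\item Draw an incumbent $B$ from $\nu$. Output each $A\ne B$ with probability $f(A,B)/\nu(B)$, and output $B$ with the remaining probability.
\end{enumerate}
\end{mechanism}

Bad facilities must be cut off completely, since they may be arbitrarily far away. A fixed cutoff would let a liar push a facility across it, which is why the cutoffs in Step 3 move with the votes. Below, we write $w(S)=\sum_{A\in S}w(A)$, and similarly for $\nu$.

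\begin{lemma}\label{lem:weights}
Mechanism \ref{mech} is well defined, $1\le w(\F)\le\frac{13}{12}$, and $\lambda\le1+\theta$. If $w'$ denotes the weights after one location is added to $U$, then $w/\rho\le w'\le\rho w$.
\end{lemma}

\begin{proof}
As a function of $\lambda$, the sum $\sum_A\nu(A)$ is continuous, starts at 0, is unbounded, and is strictly increasing wherever it is positive. So $\lambda$ exists and is unique. The bounds on $w(\F)$ follow from $\nu\le w\le\nu+\theta$. A facility of deficit 0 has weight $\lambda$, so $\lambda\le1+\theta$.

If $f(A,B)>0$ for some $A$, then $w(B)\ge3\theta\rho^{-2k}\ge3\theta e^{-1/5}>\frac{12}5\theta$. Therefore
\[
\sum_{A\neq B} f(A,B)\le\tfrac12w(\F)w(B)\le\tfrac{13}{24}w(B)\le\tfrac7{12}w(B)\le\nu(B),
\]
and Step 4 is valid.

Finally, let $s'$ and $\lambda'$ correspond to $w'$. By Lemma \ref{lem:deficit}, $\lambda\rho^{1/2}\rho^{-s'(A)/2}\ge w(A)$ for all $A$, and so $\lambda'\le\lambda\rho^{1/2}$. Using that lemma again gives $w'\le\rho w$. The other inequality is symmetric.
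\end{proof}

We can now show that a vote is worth more than any lie.

\begin{theorem}\label{thm:dominant}
Mechanism \ref{mech} is stochastically $k$-dominant in every metric space.
\end{theorem}

\begin{proof}
Fix a client $i$, the other messages, and a set $S=\{A: d(x_i,A)\le r\}$. The probability that the outcome lies in $S$ is
\begin{equation}\label{eq:flow}
\nu(S)+\sum_{A\in S,\ B\notin S}\bigl(f(A,B)-f(B,A)\bigr).
\end{equation}
Throughout the proof, $A\in S$ and $B\notin S$, so $i$ strictly prefers $A$ to $B$.

If $i$ flags a false location instead of confessing, then $w$ and $\nu$ do not change, $v(A,B)$ cannot rise, and $v(B,A)$ cannot fall. Since $f$ is nondecreasing in $v$, the value of \eqref{eq:flow} cannot rise.

Now suppose that $i$ sends an unflagged report. We use primes for the resulting quantities, and no primes for those under confession. Then $w/\rho\le w'\le\rho w$, all values of $v'$ lie in $[1,2k-1]$, and
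\[
v'(A,B)=v(A,B)-1,\qquad v'(B,A)=v(B,A)+1.
\]
Let $Z$ be the union of the supports of $\nu$ and $\nu'$, and let $K=\{C:w(C)\ge3\theta\}$. Both $\rho w$ and $\rho w'$ are at least $\theta$ on $Z$, and at least $3\theta$ on $K$. Also, $w(K)\ge1-3\theta m=\frac34$. Put
\[
\gamma=\frac{1-2k(\rho^2-1)}{4k}\ge\frac{0.58}{4k}.
\]

First consider the pair $(A,B)$. If it is allowed after the deviation, then it is allowed under confession, because $\rho^{v}w\ge\rho^{v-1}w'$. So if it is not allowed under confession, then $f(A,B)=f'(A,B)=0$. If it is allowed under confession, which is always so when $A\in Z$ and $B\in K$, then
\[
f(A,B)-f'(A,B)\ge\frac{v'(A,B)+1-\rho^2v'(A,B)}{4k}\,w(A)w(B)\ge\gamma\, w(A)w(B).
\]

Next consider the pair $(B,A)$. If it is allowed under confession, then it is allowed after the deviation, because $\rho^{v+1}w'\ge\rho^vw$. So if it is not allowed after the deviation, then $f(B,A)=f'(B,A)=0$. If it is allowed after the deviation, which is always so when $B\in Z$ and $A\in K$, then
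\[
f'(B,A)-f(B,A)\ge\frac{\rho^{-2}v'(B,A)-v'(B,A)+1}{4k}\,w(A)w(B)\ge\gamma\, w(A)w(B).
\]

Let $\mu=\min\{w(Z\cap S),w(Z\setminus S)\}$. Adding over all pairs, the deviation lowers the sum in \eqref{eq:flow} by at least
\[
\gamma\bigl(w(Z\cap S)\,w(K\setminus S)+w(Z\setminus S)\,w(K\cap S)\bigr)\ge\gamma\mu\, w(K)\ge\frac{\mu}{10k}.
\]
On the other hand, $|\nu'-\nu|\le(\rho-1)w$ on $Z$, and $\nu'=\nu$ elsewhere. Since $\nu'(S)-\nu(S)=\nu(\F\setminus S)-\nu'(\F\setminus S)$, the deviation raises the first term of \eqref{eq:flow} by at most $(\rho-1)\mu=\frac\mu{10k}$. Hence \eqref{eq:flow} does not rise.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $R=22k\ln(17m)$ and suppose that $R<n$. Whatever the at most $k$ liars send, every facility that Mechanism \ref{mech} can output has social cost at most $\frac{n+R}{n-R}\,OPT$.
\end{theorem}

\begin{proof}
Whether it is the incumbent or a challenger, the output $A$ satisfies $\rho^{2k}w(A)\ge\theta$. Thus $\rho^{s_U(A)/2-2k}\le\lambda/\theta\le12m+1$. Since $\ln\rho\ge\frac1{11k}$ and $m\ge2$,
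\[
s_U(A)+2k\le6k+22k\ln(12m+1)\le R.
\]
Now apply Lemma \ref{lem:deficit}.
\end{proof}

We next show that the dependence on $k\log m$ cannot be improved. The plan is to show that one of $k$ confessing clients can move the outcome by only $\frac1k$ on average. An unflagged report can have no more influence than this, or a liar would rather hide. A rule that is so insensitive to unflagged reports cannot find the best of $m$ facilities.

The first step is the following lemma. For a vote between two alternatives, it reflects the fact that Shapley--Shubik indices sum to one \cite{SS}.

\begin{lemma}\label{lem:influence}
Let $p:(\R^\F)^k\to\Delta(\F)$ be Borel measurable, and suppose that $y_i\cdot p(y)\ge y_i\cdot p(y_i',y_{-i})$ for all $i$, $y$ and $y_i'$. Let $g=(g_1,\dots,g_k)$ be a random point of $(\R^\F)^k$ with a smooth, compactly supported density. Fix $u\in\R^\F$, and define
\[
H(t)=\E\bigl[u\cdot p(g_1+tu,\dots,g_k+tu)\bigr],\qquad
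H_i(t)=\E\bigl[u\cdot p\bigl(g_i+tu,\,(g_j-g_i)_{j\ne i}\bigr)\bigr],
\]
where $g_i+tu$ is placed in position $i$. Then $H(t)-\sum_iH_i(t)$ does not depend on $t\in\R$.
\end{lemma}

\begin{proof}
We index facilities by $a,b,c$, and write $\partial_{ia}$ for the derivative with respect to $y_{ia}$, in the sense of distributions on $(\R^\F)^k$.

Let $V_i(y)=y_i\cdot p(y)$. For fixed $y_{-i}$, the hypothesis says that $V_i$ is a maximum of linear functions of $y_i$, and that $p(y)$ is a subgradient. So $V_i$ is Lipschitz along each line in the direction of $y_{ia}$, with derivative $p_a$ almost everywhere on that line. By Fubini's theorem, $\partial_{ia}V_i=p_a$. Equality of mixed derivatives, and the product rule applied to $V_i=\sum_by_{ib}p_b$, now give
\[
\partial_{ia}p_b=\partial_{ib}p_a,\qquad \sum_by_{ib}\,\partial_{ia}p_b=0 .
\]
For $j\ne i$, the first identity for $j$ and the second for $i$ imply that
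\begin{equation}\label{eq:shear}
\sum_by_{ib}\,\partial_{jb}\partial_{ia}p_c=\sum_by_{ib}\,\partial_{jc}\partial_{ia}p_b=\partial_{jc}\Bigl(\sum_by_{ib}\,\partial_{ia}p_b\Bigr)=0 .
\end{equation}

Fix $i$. Let $\xi_i=\sum_au_a\,\partial_{ia}(u\cdot p)$ and $D=\sum_{j\ne i}\sum_by_{ib}\,\partial_{jb}$. By \eqref{eq:shear}, $D\xi_i=0$. Let $\Psi_s$ be the volume-preserving linear map that keeps $y_i$ and replaces every other $y_j$ by $y_j+sy_i$. The adjoint of $D$ is $-D$, so for every test function $\psi$,
\begin{equation}\label{eq:invariant}
\frac{d}{ds}\langle\xi_i,\psi\circ\Psi_s\rangle=\langle\xi_i,D(\psi\circ\Psi_s)\rangle=-\langle D\xi_i,\psi\circ\Psi_s\rangle=0.
\end{equation}

Let $\phi_t$ be the density of $(g_1+tu,\dots,g_k+tu)$. Differentiating $H(t)=\langle u\cdot p,\phi_t\rangle$ gives $H'(t)=\sum_i\langle\xi_i,\phi_t\rangle$. The random point in the definition of $H_i(t)$ is $\Psi_{-1}(g_1+tu,\dots,g_k+tu)$, so it has density $\phi_t\circ\Psi_1$. Only its $i$-th component moves with $t$, and hence $H_i'(t)=\langle\xi_i,\phi_t\circ\Psi_1\rangle$. By \eqref{eq:invariant}, this equals $\langle\xi_i,\phi_t\rangle$. Therefore $H'=\sum_iH_i'$.
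\end{proof}

The second step says that an insensitive rule must make mistakes. For large $m$, the proof adapts the Beta-prior argument of \cite{SU}.

\begin{lemma}\label{lem:select}
For all $k,m\ge2$, there is an integer $N_0\ge\frac{k\ln m}{70}$ with the following property. Let $1\le N\le N_0$, and let $Q:(\{0,1\}^\F)^N\to\Delta(\F)$. Suppose that for every $u\in[0,1]^\F$, replacing one argument changes $u\cdot Q$ by at most $\frac1k$. Then there is an input $b=(b_1,\dots,b_N)$ whose sum $\sigma=\sum_ib_i$ satisfies
\[
\max_A\sigma_A-\sigma\cdot Q(b)\ge N/6.
\]
\end{lemma}

\begin{proof}
First suppose that $m<10^{10}$. Take $N_0=\lfloor k/2\rfloor\ge k/3\ge\frac{k\ln m}{70}$. For two facilities $A\ne B$, consider the input in which every $b_i$ is the indicator of $A$, and the corresponding input for $B$. The probability of $A$ differs between them by at most $N/k\le\frac12$. So on one of these inputs the indicated facility has probability at most $\frac34$, and the gap is at least $N/4$.

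Now suppose that $\ell=\lfloor\log_{10}m\rfloor\ge10$. Take $N_0=\lfloor k\ell/10\rfloor\ge k\ell/20\ge\frac{k\ln m}{70}$. Draw numbers $\pi_A$, $A\in\F$, independently from the distribution $\mathrm{Beta}(1,\ell-1)$. Given $\pi$, draw all the bits $b_{iA}$ independently, with means $\pi_A$. The posterior mean is $\E[\pi_A\mid b]=\frac{1+\sigma_A}{N+\ell}$.

Let $b_i'$ be a fresh copy of $b_i$, given $\pi$. Applying the hypothesis with $u=b_i$,
\[
\E[b_i\cdot Q(b)]\le\E[b_i\cdot Q(b_i',b_{-i})]+\frac1k=\E[\pi\cdot Q(b)]+\frac1k .
\]
Let $Y=\E[\sigma\cdot Q(b)]$. Summing over $i$ gives $Y\le N\frac{1+Y}{N+\ell}+\frac Nk$, which rearranges to
\[
\frac YN\le\frac1\ell+\frac1k+\frac N{k\ell}\le0.7 .
\]
However, $\Pr[\pi_A\ge0.9]=10^{-(\ell-1)}$ and $m\ge10^\ell$. Thus
\[
\E[\max_A\sigma_A]\ge N\,\E[\max_A\pi_A]\ge0.9(1-e^{-10})N>0.89N.
\]
The expected gap exceeds $0.19N>N/6$, so some input has the required gap.
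\end{proof}

For the next two theorems we use the space $X(\F)$ in which distinct facilities are at distance 2. Every point of $[1,3]^\F$ then satisfies \eqref{eq:embed}. For a fixed $\epsilon\in(0,1)$ and any $y\in\R^\F$, let
\[
z(y)=2\cdot\mathbf 1-\frac{\epsilon\, y}{1+\|y\|_\infty},
\]
where $\mathbf 1$ is the all-ones vector. A client at $z(y)$ ranks lotteries $q$ by $y\cdot q$, with larger values preferred.

\begin{theorem}\label{thm:lower}
For all $m\ge2$ and $2\le k\le n$, there is a metric space with $m$ facility locations in which every $k$-dominant mechanism has ratio at least
\[
1+\frac1{1260}\min\left\{1,\frac{k\ln m}n\right\}.
\]
\end{theorem}

\begin{proof}
We prove the bound with $630$ in place of $1260$ when $k\le\frac n2+1$. For larger $k$, restrict the mechanism to $\lfloor n/2\rfloor+1\ge k/2$ liars, which loses at most a factor of 2.

Let $M$ be $k$-dominant with ratio $\alpha$. Averaging over permutations of the clients preserves dominance and does not increase the ratio, so we may assume that $M$ is anonymous. We list its unflagged reports before a semicolon and its flagged reports after it. Let $g_1,\dots,g_k$ be independent, with a common smooth density supported in $[0,1]^\F$. For a multiset $U$ of $n-k+1$ locations, define
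\[
P(U)=\E\bigl[M\bigl(U;\,z(g_2-g_1),\dots,z(g_k-g_1)\bigr)\bigr].
\]
We claim that for every multiset $U_0$ of $n-k$ locations, all locations $x,x'$, and all $u\in[0,1]^\F$,
\begin{equation}\label{eq:stable}
u\cdot P(U_0+x)-u\cdot P(U_0+x')\le\frac1k .
\end{equation}

By dominance, Lemma \ref{lem:influence} applies to $p(y)=M(U_0;z(y_1),\dots,z(y_k))$. By symmetry, all the functions $H_i$ are equal. Since $H$ takes values in $[0,1]$, we get $H_1(t)-H_1(-t)\le\frac1k$ for every $t>0$.

Now fix $g$, and let the other $k-1$ liars flag the locations $z(g_j-g_1)$. Consider a liar at $z(g_1+tu)$. Let $q$ be the lottery she gets by confessing, and let $q_x$ be the lottery she gets by sending $x$ unflagged. Dominance gives $(g_1+tu)\cdot q\ge(g_1+tu)\cdot q_x$, and so $u\cdot q_x\le u\cdot q+\frac1t$. Taking expectations, $u\cdot P(U_0+x)\le H_1(t)+\frac1t$. In the same way, a liar at $z(g_1-tu)$ gives $u\cdot P(U_0+x')\ge H_1(-t)-\frac1t$. Letting $t\to\infty$ proves \eqref{eq:stable}.

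Let $N=\min\{N_0,n-k+1\}\ge\frac1{70}\min\{n,k\ln m\}$. Given $b\in(\{0,1\}^\F)^N$, place $N$ truthful clients at the points $3\cdot\mathbf1-2b_i$, and $n-k+1-N$ truthful clients at $\mathbf 1$. Let $Q(b)$ be the value of $P$ on these locations. By \eqref{eq:stable}, we can choose $b$ as in Lemma \ref{lem:select}.

Complete the instance with $k-1$ liars at the points $z(g_j-g_1)$. For every $g$, we have $OPT\le3n$, and $SC(A)$ is within $\epsilon k$ of $c-2\sigma_A$, where $c$ does not depend on $A$. Averaging the approximation guarantee over $g$ gives
\[
3n(\alpha-1)\ge2\Bigl(\max_A\sigma_A-\sigma\cdot Q(b)\Bigr)-2\epsilon k\ge\frac N3-2\epsilon k .
\]
Since $\epsilon$ was arbitrary, $\alpha\ge1+\frac N{9n}$, which is the claimed bound.
\end{proof}

Mechanism \ref{mech} is tuned to $k$. One might hope for a single mechanism that is dominant for any number of liars, and nearly optimal when there happen to be few. This is impossible.

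\begin{theorem}\label{thm:unknown}
There is a metric space with three facility locations in which every $n$-dominant mechanism has ratio at least $3-\frac2n$, even on instances with at most one liar.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the set of vectors in $\R^\F$ with minimum 0 and with maximum 1 attained at a unique facility, called the favorite. We use Hylland's theorem \cite{Hylland} (see also \cite{DPS,Nandeibam}), which says the following. Let $m\ge3$, and let $p:\mathcal D^n\to\Delta(\F)$ satisfy $y_i\cdot p(y)\ge y_i\cdot p(y_i',y_{-i})$ for all $i,y,y_i'$. Suppose that $p$ selects $A$ with probability 1 whenever $A$ is everyone's favorite. Then $p$ selects the favorite of a client drawn from a fixed distribution.

Let $M$ be $n$-dominant, with a finite ratio on the instances in the statement. Let $p(y)$ be its outcome when every client $j$ flags $z(y_j)$. If all clients report a facility $A$ unflagged, then $M$ must select $A$, since $OPT=0$. Switch the clients one at a time to flagged reports $z(y_j)$ with favorite $A$. By dominance, the outcome remains $A$. Hylland's theorem therefore applies to $p$, and some client $i$ is drawn with probability at least $\frac1n$.

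Write $\F=\{A,B,C\}$, with coordinates in this order. Take $y_i=(0,1,0)$, and $y_j=(1,0,1-\eta)$ for $j\ne i$, where $\eta>0$ is small. Then $B$ has probability at least $\frac1n$. Now switch the clients $j\ne i$, one at a time, to the unflagged report $A$. A switch cannot benefit a client at $z(y_j)$, so it lowers the probability of $B$ by at most $\eta$. The final profile does not depend on $\eta$. Hence, when all others report $A$ unflagged, $i$ has a message that gives $B$ probability at least $\frac1n$.

Let these $n-1$ clients be truthful and located at $A$. Let $i$ be a liar at $(1+\delta,1-\delta,1+\delta)$, which satisfies \eqref{eq:embed} for small $\delta>0$. She cares only about the probability of $B$, so this probability is at least $\frac1n$ when she confesses. Here $OPT=1+\delta$ and $SC(B)=2n-1-\delta$. Letting $\delta\to0$, the ratio is at least $1-\frac1n+\frac{2n-1}n=3-\frac2n$.
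\end{proof}

Combining the upper and lower bounds for a known $k$, we obtain our main result.

\begin{theorem}\label{thm:main}
For $m\ge2$ and $2\le k\le n$, the optimal ratio of a $k$-dominant mechanism, in the worst case over metric spaces with $m$ facility locations, is $1+\Theta(\min\{1,\frac{k\log m}{n}\})$. The same holds for stochastically $k$-dominant mechanisms.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. If $R=22k\ln(17m)\le n/2$, then Theorems \ref{thm:dominant} and \ref{thm:upper} give a ratio of at most $1+4R/n$. Otherwise, ignore the flags and select the facility closest to a uniformly random report. This is stochastically $k$-dominant and has ratio less than 3 \cite{AP}.
\end{proof}

\section{Deterministic Mechanisms}

With one liar, randomization is unnecessary. The mechanism can replace a flagged report by that client's best response to $GM^*$, and then run $GM^*$. This is 1-dominant, and the analysis of the single-liar equilibrium in \cite[Theorem 3.3]{GA} gives the ratio $\frac{n+1}{n-1}$. A second liar changes the picture completely.

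\begin{theorem}\label{thm:det}
For all $m\ge3$ and $2\le k\le n$, there is a metric space with $m$ facility locations in which every deterministic $k$-dominant mechanism has ratio at least $\min\{2n-1,\frac m2-1\}$.
\end{theorem}

For $m\ge4n$ this is tight. Indeed, if $W$ is the facility closest to client 1 and $O$ is optimal, then $SC(W)\le OPT+(n-1)\,d(W,O)$ and $d(W,O)\le2d(x_1,O)\le2\,OPT$.

We use the space $X(\F)$, where $\F=\mathbb Z_m$ is a cycle with unit edges. Call a profile \emph{plain} if it has no flags. A \emph{face} is the set of plain profiles obtained by fixing the reports of all but two clients. We first show that a good mechanism must sometimes let two clients choose among three facilities.

\begin{lemma}\label{lem:face}
In this space, a deterministic mechanism with ratio $\alpha<\frac m2-1$ takes at least three values on some face.
\end{lemma}

\begin{proof}
Suppose not. For $A,B\in\mathbb Z_m$, let $\omega(A,B)$ be the integer congruent to $B-A$ with absolute value less than $m/2$, or 0 if $A$ and $B$ are antipodal. Then $\omega(A,B)=-\omega(B,A)$. Consider lattice paths from $(0,\dots,0)$ to $(m,\dots,m)$ in $\mathbb Z^n$ that raise one coordinate by 1 at each step. Read each point modulo $m$ as a plain profile. Define the weight of a path as the sum of $\omega$ over its consecutive outcomes.

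Two consecutive steps lie in one face, so they involve at most two outcomes. Their total weight is therefore $\omega(\text{first outcome},\text{last outcome})$, and exchanging them does not change it. It follows that all paths have the same weight.

If the clients take turns walking all the way around the cycle, each turn is a closed walk on at most two outcomes. This path has weight 0.

Now consider the path which, for $t=0,\dots,m-1$, moves the clients one at a time from $t$ to $t+1$. During stage $t$ we have $OPT\le n/2$, so every outcome is within distance $\alpha/2$ of $\{t,t+1\}$. These outcomes lie on an arc of length $\alpha+1<m/2$, on which $\omega$ is additive. The stage starts with outcome $t$ and ends with outcome $t+1$, because $OPT=0$ at both ends. Each stage thus has weight 1, and this path has weight $m$, a contradiction.
\end{proof}

We now show that this local power spreads to every plain profile. We use the Gibbard--Satterthwaite theorem \cite{G73,Satt}: if a deterministic strategyproof rule on all profiles of strict rankings has at least three outcomes in its range, then some fixed voter always gets her favorite outcome in the range.

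\begin{proof}[Proof of Theorem \ref{thm:det}]
Suppose that the ratio is less than $\frac m2-1$, and let $\mathcal Y$ be a set of three facilities attained on one face. Call a plain profile \emph{captured} if some single client can obtain each facility in $\mathcal Y$ by changing only her own message.

Consider a face whose free clients are $i$ and $j$. Suppose that each facility in $\mathcal Y$ results from some pair of their messages, flagged or not. We claim that every profile in this face is captured.

Every strict ranking of $\F$ is realized by the location with coordinates $m+\mathrm{rank}(A)/m$, which satisfies \eqref{eq:embed}. When $i$ and $j$ flag such locations, the mechanism defines a strategyproof rule on pairs of rankings. Its range contains every $A\in\mathcal Y$. To see this, start from messages that produce $A$, and switch first $i$ and then $j$ to a flagged ranking with $A$ on top. By dominance, the outcome remains $A$. So one of the two clients, say $i$, is a dictator for this rule.

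Let $i$ flag a ranking with $A\in\mathcal Y$ first, and let $j$ flag a ranking with $A$ last. The outcome is $A$. Since $j$ cannot gain by deviating, the outcome is also $A$ for every unflagged report of $j$. This proves the claim.

By the claim, some plain profile is captured. Suppose that a profile is captured by client $i$. Changing the report of $i$ leaves it captured. So does changing the report of any $j\ne i$, by the claim applied to the face of $i$ and $j$. Hence every plain profile is captured.

Choose distinct $A,B\in\mathcal Y$, let $D=d(A,B)$, and let client $i$ capture the profile in which everyone reports $A$. Let the other clients be truthful and located at $A$. For small $\delta>0$, let $i$ be a liar at the point with coordinates
\[
x_C=\min\left\{\tfrac D2+\delta+d(A,C),\ \tfrac D2-\delta+d(B,C)\right\},\qquad C\in\F.
\]
This point satisfies \eqref{eq:embed} by the triangle inequality, and $B$ is its unique closest facility. Client $i$ can obtain $B$, so confessing yields $B$. But $SC(A)=\frac D2+\delta$ and $SC(B)=(n-\frac12)D-\delta$. Letting $\delta\to0$, the ratio is at least $2n-1$.
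\end{proof}

On a line, neither Theorem \ref{thm:unknown} nor Theorem \ref{thm:det} has an analogue. The reason is that the strong equilibrium found in \cite{GA} already consists of dominant strategies.

\begin{theorem}\label{thm:line}
On a line, replace each flagged report by its closest facility, and then run $GM^*$. This mechanism is $n$-dominant. On instances with at most $k<n$ liars, its ratio is at most $\min\{3,\frac{n+k}{n-k}\}$.
\end{theorem}

\begin{proof}
Let the facilities be $F_1<\dots<F_m$. By convexity, the index of the outcome is at most $j$ exactly when $cost_{F_{j+1}}-cost_{F_j}\ge0$. Consider a liar whose closest facility is $F_t$. A report at $F_t$ maximizes this difference for all $j\ge t$, and minimizes it for all $j<t$. The outcome of confessing therefore lies between $F_t$ and the outcome of any other message, so it is at least as close to her as the latter. The ratio follows from \cite[Theorems 4.2 and 4.7]{GA}, which state that these reports form a strong equilibrium of $GM^*$, and that every strong equilibrium on a line satisfies the stated bound.
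\end{proof}

\section{Conclusion}

We showed that a known, small bound on the number of liars is enough to give them dominant strategies at almost no loss in social cost, provided that the mechanism can randomize and the liars can identify themselves. For $k\ge2$, the worst-case relative loss is of order $\min\{1,\frac{k\log m}n\}$.

Several questions remain. Our lower bound uses a space of high dimension, and in $\R^d$ it may be possible to replace $\log m$ by a function of $d$. The constants in our bounds are far apart, and we do not know the largest $k$ for which random dictatorship can be beaten. Finally, we considered only individual deviations. It would be interesting to know what can be achieved when confessing must also be optimal for coalitions of liars.

\end{document}
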